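# Denominators and Optimal Faces of the LP-Relaxation for Unit-Time Jobs with Earliness and Tardiness Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verma and Dessouky proved that their LP-relaxation for scheduling unit-time jobs with earliness and tardiness penalties has an integral optimal solution under the *Dominance Condition*. They expected that without it even half-integrality can fail. We determine exactly what remains of their theorem, for positive penalties and due dates of at least one. If $r$ pairs of jobs violate the condition, some extremal optimal solution has denominator at most $2^r$, and every denominator up to $2^r$ is forced by an instance with at most $r$ such pairs. Moreover, every nonempty rational polytope is affinely isomorphic to the optimal face of some instance. This holds when all jobs but one have symmetric penalties. It also holds when the jobs use any two fixed penalty pairs that violate the condition. In the latter case the relaxation is P-complete, although the scheduling problem itself is in NC.

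**Keywords:** Single-machine scheduling, earliness and tardiness penalties, linear programming, half-integrality, universality.

## 1 Introduction

In just-in-time production a job is charged for finishing on either side of its due date; Baker and Scudder (1990) survey the resulting models. For jobs of equal length, Garey et al. (1988) give an $O(n\log n)$ algorithm when all penalties coincide. Verma and Dessouky (1998) allow the penalties to vary. They show that a time-indexed linear program has an integral optimal solution if the earliness and tardiness penalties rank the jobs in the same way. Their method is applied to weighted tardiness with release dates by van den Akker et al. (2010), and their theorem is used to disperse weighted unit intervals by Honorato-Droguett et al. (2025). For penalties outside their condition, Verma and Dessouky give a two-job instance with a half-integral optimum, and they state their belief that half-integrality does not hold in general. We know of no later work that determines which denominators occur.

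Several structured linear programs are known to be as general as linear programming itself. Examples are two-commodity flow [Itai (1978), Ding et al. (2022)], three-way transportation [De Loera and Onn (2006)], and relaxations of various NP-hard problems [Průša and Werner (2013, 2019)]. Those reductions decompose a linear system into elementary equations and build a gadget for each, and we follow the same plan. The obstacle in our setting is that an instance has no graph or incidence structure with which to connect the gadgets. Jobs interact only by competing for one machine.

In this paper, we find how far the integrality theorem extends beyond its hypothesis. There are $n$ jobs of length one. Job $i$ has a rational due date $d_i\ge 1$ and a *penalty pair* $(\alpha_i,\beta_i)$ of positive rationals. These assumptions hold throughout. Completing job $i$ at time $t$ costs
$$c_i(t)=\alpha_i\max(0,d_i-t)+\beta_i\max(0,t-d_i).$$
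The job is *symmetric*, with *weight* $\alpha_i$, if $\alpha_i=\beta_i$.

**Problem 1.1** Choose completion times $C_i\ge1$, any two at least one unit apart, so that $\sum_i c_i(C_i)$ is least.

**Definition 1.1 Conflict**
Jobs $i$ and $k$, or their penalty pairs, *conflict* if $(\alpha_i-\alpha_k)(\beta_i-\beta_k)<0$.

The Dominance Condition says precisely that there is no conflict. We consider three ways of weakening it.

**Few Conflicts:** With $r$ conflicting pairs of jobs, the relaxation has an extremal optimal solution with common denominator at most $2^r$ (Theorem 3.1). Thus one conflict preserves half-integrality. Conversely, for every integer $\Delta\ge2$, some instance with $\lceil\log_2\Delta\rceil$ conflicts has a unique optimum of denominator $\Delta$ (Theorem 4.3).

**Two Penalty Pairs:** Fix any two conflicting pairs, such as $(1+\epsilon,1)$ and $(1,1+\epsilon)$. Every nonempty rational polytope is affinely isomorphic to the optimal face of an instance that uses only these pairs. The number of jobs is linear in the size of a standard-form description of the polytope (Theorem 4.1).

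**One Asymmetric Job:** The same polytopes arise, with polynomially many jobs, when every job but one is symmetric (Theorem 4.2).

## 2 Problem Formulation

We first recall the relaxation and then describe its optimal solutions geometrically. Let
$$W_i=[\max\{1,d_i-2(n-1)\},\ d_i+2n-1].$$
The set of *locations* is
$$J=\{1,\dots,n\}\cup\bigcup_i\big(W_i\cap(d_i+\mathbb Z)\big),$$
and $S_i=J\cap W_i$. Some optimal schedule has $C_i\in S_i$ for all $i$ [Verma and Dessouky (1998), Proposition 2.1]. The relaxation is as follows.

**Problem 2.1** Minimize $\sum_i\sum_{t\in S_i}c_i(t)x_{i,t}$ over $x\ge0$, subject to
$$\sum_{t\in S_i}x_{i,t}=1\quad\text{for every job } i,\tag{2.1}$$
$$\sum_i\ \sum_{t'\in S_i\cap(t-1,t]}x_{i,t'}\le1\quad\text{for every } t\in J.\tag{2.2}$$

The *denominator* of a rational vector $x$ is the least positive integer $\Delta$ for which $\Delta x$ is integral.

**Lemma 2.1** *Replacing every $S_i$ by $J$ does not change the optimal solutions of Problem 2.1.*

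**Proof :** Suppose that an optimal solution of the enlarged program has $x_{i,t}>0$ with $t\notin S_i$. For $0\le k<n$, consider the locations $d_i+2k$ if $t>d_i$, and the locations $d_i-2k$ otherwise. Each is strictly cheaper for job $i$ than $t$. Since no mass can be moved to it from $t$, each lies in the interval of a tight constraint (2.2) that does not contain $t$. These $n$ intervals are disjoint, so they hold the entire mass $n$. This contradicts $x_{i,t}>0$. ■

**Definition 2.1** Given a *height* $u_i$ for each job, the *tent* of job $i$ is $f_i=u_i-c_i$, and the *envelope* is $g=\max_i f_i$. Job $i$ is *visible* at $t$ if $f_i(t)=g(t)$.

A tent rises with slope $\alpha_i$ to its peak at $d_i$ and then falls with slope $-\beta_i$. We may therefore specify a job by its tent.

**Lemma 2.2** *For every optimal solution $x$ there are heights such that $x_{i,t}>0$ only if job $i$ is visible at $t$.*

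**Proof :** Take an optimal dual solution of the enlarged program. Its constraints read $u_i-p_t\le c_i(t)$, where $p_t$ is a sum of multipliers of (2.2) and does not depend on $i$. Thus $f_i(t)\le p_t$ for every $i$, with equality whenever $x_{i,t}>0$. ■

## 3 Denominators Under Few Conflicts

Verma and Dessouky show that, under dominance, the jobs of an optimal solution can be taken to be nested, and that a nested solution leads to a totally unimodular system. We refine this argument by showing that each conflict spoils at most one row of such a system.

Suppose for now that the $\alpha_i$ are distinct and that the $\beta_i$ are distinct. Fix an optimal solution and heights as in Lemma 2.2. List the positive variables $x_{i,t}$ by increasing $t$, breaking ties by increasing right derivative of $f_i$ at $t$. The resulting sequence of job indices is the *word* of the solution. A *run* is a maximal stretch of equal consecutive letters.

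**Lemma 3.1** *The restriction of the word to two jobs has at most four runs, and at most three if the jobs do not conflict.*

**Proof :** For jobs $a$ and $b$, the function $D=f_a-f_b$ has at most three linear pieces, none of slope zero. Hence it has at most three maximal closed intervals of strict monotonicity. Its outer slopes are $\alpha_a-\alpha_b$ and $\beta_b-\beta_a$. If the jobs do not conflict, these have opposite signs and there are only two such intervals. Each interval contains at most one zero.

The letter $a$ is written only where $D\ge0$, and $b$ only where $D\le0$. At a zero, the tie rule writes last the job whose tent is higher just to the right. A zero at which $D$ changes sign therefore accounts for at most one change of letter. Any other zero accounts for at most two changes, and it belongs to two of the intervals. So the number of changes is at most the number of intervals. ■

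**Lemma 3.2** *The word has at most $16n$ runs.*

**Proof :** Form one subword from the variables with $t<d_i$ and another from those with $t\ge d_i$. Neither contains a subsequence $a,b,a,b$ with $a\ne b$. Indeed, in the first subword its first three letters would precede both due dates, and in the second its last three letters would be at or after both. In either range $f_a-f_b$ is affine with nonzero slope, which permits only one change of letter.

A word on $n$ letters with no such subsequence has at most $2n-1$ runs [Davenport and Schinzel (1965)]. Cut the full word before each letter that begins a run of its subword. This gives fewer than $4n$ segments. Each involves at most two jobs, and so has at most four runs by Lemma 3.1. ■

Call a row a *difference row* if it has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Matrices of difference rows are totally unimodular, as are 0-1 matrices whose rows have consecutive ones [Nemhauser and Wolsey (1988)].

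**Theorem 3.1** *If at most $r$ pairs of jobs conflict, then Problem 2.1 has an extremal optimal solution whose denominator is at most $\min\{2^r,16^n\}$.*

**Proof :** Index the jobs by nondecreasing $\alpha_i+\beta_i$. Following Verma and Dessouky, add $i\epsilon$ to both penalties of job $i$. For small $\epsilon>0$ this makes the $\alpha_i$ distinct and the $\beta_i$ distinct, and it creates no conflict. The feasible region is unchanged, and an extremal optimum $x$ of the perturbed program is optimal for the original one.

Let $v_1,\dots,v_m$ be the positive variables of $x$ in the order of its word. Their values are the unique solution of the system $\Sigma$ formed by (2.1) and the tight constraints (2.2). Each of the latter has consecutive ones.

Choose a nonsingular $m\times m$ subsystem of $\Sigma$. If job $i$ has $b_i$ runs, its row is a sum of $b_i$ rows with consecutive ones. By multilinearity and Lemma 3.2, the determinant has absolute value at most
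$$\prod_i b_i\le\Big(\frac1n\sum_i b_i\Big)^n\le16^n.$$
Cramer's rule gives the bound $16^n$.

For the bound $2^r$ we change variables. Read the word from left to right, keeping a stack of the jobs that are started and unfinished. Level $l$ of the stack carries a label $Z_l$. It stands for the sum of the variables read so far that belong to the jobs at levels $1,\dots,l$, and $Z_0=0$. When the $p$th letter is $i$, perform the following steps.

**Step (a)** If $i$ is new, push it and give it the label of the level beneath. Otherwise raise it to the top by exchanging neighbors. An exchange of levels $l$ and $l+1$ affects only the label of level $l$. Replace that label by a new unknown $Z_l'$ and record
$$Z_l'-Z_{l-1}=Z_{l+1}-Z_l.\tag{3.1}$$

**Step (b)** Replace the top label $Z$ by a new unknown $Z'$, and substitute $v_p=Z'-Z$.

**Step (c)** If this is the last occurrence of $i$, record that the top label exceeds the label beneath it by one. Then pop $i$.

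Each new unknown is determined by $v$ and the earlier unknowns. By induction it has the stated meaning, so the solutions of the recorded equations correspond bijectively to the solutions $v$ of (2.1). For these solutions, $v_1+\dots+v_p$ equals the top label after letter $p$ plus the number of finished jobs. Each tight constraint (2.2) thus becomes a difference row with an integral right hand side. We obtain an integral system with a unique solution, in which every row other than those of type (3.1) is a difference row.

Suppose that $i$ is raised past $k$. Then $k$ has occurred since the previous occurrence of $i$, and $k$ will occur again. In the word restricted to $i$ and $k$, the current letter therefore begins a run that is at least the third and is not the last. By Lemma 3.1 this happens at most once for each pair of jobs, and only for a conflicting pair.

Hence there are at most $r$ rows (3.1), each a sum of two difference rows. Every square subsystem has determinant at most $2^r$ in absolute value. By Cramer's rule the unknowns, and hence the $v_p$, have a common denominator of at most $2^r$. ■

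## 4 Universality Without Dominance

The idea of the constructions is to force the machine to be busy without interruption. The optimal solution then repeats one distribution $y$ in every unit of time, so jobs that are far apart all see the same $y$. Conflicting jobs impose linear equations on it. We first show how to assemble such jobs into an instance, and then build the equations.

Fix pairs of positive integers $A=(\alpha_A,\beta_A)$ and $B=(\alpha_B,\beta_B)$ with $\alpha_B\le\alpha_A$ and $\beta_A\le\beta_B$. They will either conflict or both equal $(1,1)$. Constants in $O(\cdot)$ may depend on them. For an integer $R\ge2$ let
$$\Lambda_0=\max\{2,\alpha_A,\beta_B\},\qquad \delta=\frac1{8\Lambda_0},\qquad \gamma=\frac1{2(\alpha_A+\beta_A)},\qquad h=\frac{\delta}{R+1}.$$
The *phases* $\phi_j=jh$ and the *cuts* $\theta_a=(a+\gamma)h$ satisfy
$$0<\theta_0<\phi_1<\theta_1<\dots<\phi_R<\theta_R<\delta.$$
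Put $I=[\phi_1,\phi_R]$. The *points* of *slot* $k\in\mathbb Z$ are $k+\phi_1,\dots,k+\phi_R$.

The letter $y$ always denotes a nonnegative vector $(y_1,\dots,y_R)$ with sum one. The *mass* of the point $k+\phi_j$ is $y_j$. We write $z_a=y_1+\dots+y_a$ for the mass of a slot below the cut $\theta_a$, so that $z_0=0$ and $z_R=1$.

**Definition 4.1** A *block* consists of consecutive slots $k_1,\dots,k_2$ and equally many jobs with tents. Its envelope $g$ must satisfy the following conditions.

(i) The due dates lie in $[k_1-\frac34,k_2+\frac34]$, and $g\le0$ outside the interior of this interval. Also $g>0$ on $[k,k+\delta]$ for each of its slots $k$.

(ii) Each point of its slots has an *owner*, which is a job visible there. Suppose that, for some $y$, the masses of the points are divided among visible jobs so that every job receives one unit. Then every point goes entirely to its owner.

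The block *accepts* $y$ if every job owns points of total mass one. Its *profile* is the function $\phi\mapsto\sum_{k=k_1}^{k_2}g(k+\phi)$ on $I$.

A block may be translated by any integer. The simplest block is a *pin at $\phi_j$*: one slot $k$, and one job with due date $k+\phi_j$, height $\frac18$ and penalties in $[1,\Lambda_0]$. A pin accepts every $y$, and its tent is positive only within distance $\frac14$ of $k$.

**Proposition 4.1** *Consider blocks with $m$ jobs in all, such that $\alpha_B\le\alpha_i\le\Lambda$ and $\beta_A\le\beta_i\le\Lambda$ for an integer $\Lambda\ge\Lambda_0$. Suppose that the sum of their profiles attains its maximum on $I$ exactly at $\phi_1,\dots,\phi_R$. Let $Y$ be the set of vectors accepted by all the blocks.*

*By translating the blocks and adding $O(\Lambda^2m)$ jobs with pairs $A$ and $B$, each owning one new slot, we obtain an instance and a number $\zeta$ with the following property. Every feasible solution of Problem 2.1 costs at least $\zeta$. The solutions of cost $\zeta$ are exactly those that, for some $y\in Y$, allocate $y_j$ at each point $k+\phi_j$ to its owner.*

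**Proof :** *The instance.* A *group* consists of $\alpha_A$ pins at $\phi_1$ and $\beta_A$ pins at $\phi_R$, all with pair $A$. Its total profile is constant on $I$. Take $25\Lambda m$ groups. Arrange their pins and the given blocks in consecutive slots $1,\dots,M$, with a new pin between any two given blocks and at least $3\Lambda m$ new pins at each end. Then $M=O(\Lambda m)$, and the envelopes of different blocks are positive on disjoint sets.

Define two lines
$$\ell_-(t)=\alpha_B(t-\tfrac12),\qquad \ell_+(t)=\beta_A(M+\tfrac12-t).$$
Since $\alpha_i\ge\alpha_B$ and $\beta_i\ge\beta_A$, both $f_i-\ell_-$ and $f_i-\ell_+$ are largest at $d_i$. The peaks of the new pins lie below both lines. A job of a given block has height at most $\Lambda(m+\frac12)\le2\Lambda m$ by condition (i), and its due date is at least $2\Lambda m$ from both $\frac12$ and $M+\frac12$. So all tents lie below both lines.

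Let $\Pi=\alpha_B\beta_A(\Lambda M+1)$. Add $\Pi/\alpha_B$ slots $k=0,-1,\dots$, each owned by a job with pair $B$, due date $k+\frac12$ and peak on $\ell_-$. Add $\Pi/\beta_A$ slots $k=M+1,M+2,\dots$, each owned by a job with pair $A$, due date $k-\frac12$ and peak on $\ell_+$. The tents of these *outer* jobs are nonpositive. The envelope $g$ of all $n$ jobs satisfies $g\le\min(\ell_-,\ell_+)$. It equals $\ell_-$ for $t\le\frac12$ and $\ell_+$ for $t\ge M+\frac12$.

*The best phases.* Consider the function of period one
$$\bar G(\phi)=\sum_{k\in\mathbb Z}\max\{g(k+\phi),0\}.$$
On $I$ it is the sum of the given profiles plus a constant. Let $\phi\in[-\frac12,\frac12]$ be at distance $s>0$ from $I$, and compare $\phi$ with the nearest end of $I$. The given blocks contribute at most $3m$ terms, so they gain at most $3\Lambda ms$. No new pin gains, and in each group some pin loses at least $\min\{s,\frac18\}\ge s/8$. Since $25/8>3$, the value at $\phi$ is smaller. Hence $\bar G$ attains its maximum $\Gamma$ exactly on $\{\phi_1,\dots,\phi_R\}+\mathbb Z$.

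*The best paths.* A *path* is an increasing sequence of $n$ times with gaps of at least one. Index it by the slots and write it as $(k+\psi_k)$, so that $\psi_k$ is nondecreasing. Let
$$C=\sum_{k\le0}\ell_-(k)+\sum_{k>M}\ell_+(k),$$
where the sums are over the outer slots. Using $g\le\ell_\pm$ and the fact that $g$ has slopes in $[-\Lambda,\Lambda]$, we get
$$\begin{aligned}\sum_k g(k+\psi_k)&\le C+\Pi\psi_1-\Pi\psi_M+\sum_{k=1}^M g(k+\psi_k)\\ &\le C-(\Pi-\Lambda M)(\psi_M-\psi_1)+\sum_{k=1}^M g(k+\psi_1)\\ &\le C+\bar G(\psi_1)\ \le\ C+\Gamma.\end{aligned}\tag{4.1}$$
Equality requires that all $\psi_k$ have one value, congruent to a phase modulo one. That value must be the phase itself, since a nonzero integer shift omits a positive term of $\bar G$. Conversely, each of the $R$ paths $(k+\phi_j)_k$ gives equality.

*The lower bound.* We use the familiar decomposition of a time-indexed solution into paths [cf. van den Akker et al. (2000)]. Let $x$ be feasible and put $X_t=\sum_i x_{i,t}$. For $0<\omega\le n$, let $F(\omega)$ be the least $t$ with $\sum_{t'\le t}X_{t'}\ge\omega$. By (2.2), every interval $(t-1,t]$ holds mass at most one, whereas $[F(\omega),F(\omega+1)]$ holds more. Thus $F(\omega),\dots,F(\omega+n-1)$ is a path for $0<\omega\le1$. By (2.1) and (4.1), the cost of $x$ is
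$$\sum_i u_i-\sum_{i,t}f_i(t)x_{i,t}\ \ge\ \sum_i u_i-\int_0^1\sum_{l=0}^{n-1}g(F(\omega+l))\,d\omega\ \ge\ \sum_i u_i-C-\Gamma=:\zeta.$$
Equality holds exactly when jobs are used only where they are visible and, for some $y$, $X_{k+\phi_j}=y_j$ in every slot.

*The solutions of cost $\zeta$.* The outer job of a slot $k\le0$ is visible at no point of a later slot. Starting from the leftmost slot, we see that each of these jobs fills its own slot. The same holds on the right. At a point of the slots $1,\dots,M$, only jobs of the block containing it are visible. Condition (ii) now shows that a solution of cost $\zeta$ has the stated form with $y\in Y$.

Conversely, such an allocation satisfies (2.1). It satisfies (2.2) because an interval $(t-1,t]$ contains at most one point of each phase. It remains to check that its variables exist. Translate time so that the slots are $1,\dots,n$. All due dates and points then lie in $[1,n+1]$, which is contained in every $W_i$. Each $\phi_j$ is the fractional part of a due date, for otherwise $\bar G$ would be convex near a strict local maximum. So every point belongs to every $S_i$. ■

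The hypothesis on the profiles can be met by adding pins.

**Lemma 4.1** *Let $G$ be convex on $I$ and not affine on any $[\phi_j,\phi_{j+1}]$. Let $\kappa_j$ be the slope of its chord over that interval. Add to $G$ the profiles of the following pins.*

*(i) For $1<j<R$, pins at $\phi_j$ whose sums $\alpha+\beta$ total $\kappa_j-\kappa_{j-1}$. Let $\kappa$ be $\kappa_1$ plus the total earliness penalty of all these pins.*

*(ii) Pins at $\phi_1$ and at $\phi_R$ such that the total tardiness penalty of the former, minus the total earliness penalty of the latter, is $\kappa$.*

*Then the sum attains its maximum on $I$ exactly at $\phi_1,\dots,\phi_R$.*

**Proof :** A pin lowers the slope by $\alpha+\beta$ at its phase. So after (i) every chord has slope $\kappa$, and after (ii) every chord is horizontal. Between consecutive phases the sum is still convex and not affine, so it lies strictly below its chord. ■

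We next put linear systems into a suitable form. Let $P=\{v\in\mathbb R^N: Hv=b,\ v\ge0\}$, with $H$ and $b$ integral. Its *size* is
$$L=N+\sum_e\lceil\log_2(1+|e|)\rceil,$$
where $e$ ranges over the entries of $H$ and $b$. After a translation and the addition of slack variables, every rational polytope has this form. For a set $E$ of triples $(a,b,c)$ with $1\le a,b<c\le R$, let
$$Y(E)=\{y:\ z_a+z_b=z_c\text{ for all }(a,b,c)\in E\}.$$
The first half of the next proof is standard in the universality results cited above. The second half shifts the variables so that their order is known in advance, a device used by Shor (1991).

**Lemma 4.2** *From $P$ one can construct $R$ and $E$ with $R+|E|=O(L)$ such that $Y(E)$ is empty if and only if $P$ is. If $P$ is bounded, then restriction to $N$ of the coordinates maps $Y(E)$ bijectively onto $\lambda P$, for a rational $\lambda>0$.*

**Proof :** Every subdeterminant of $[H\ b]$, and every sum of absolute values in one of its rows, is at most $\prod_e(1+|e|)\le2^L$ in absolute value. So the vertices of $P$ have coordinates at most $2^L$.

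We write a system in variables $w_1=1,w_2,\ldots\in[0,1]$ whose other equations have the form $w+w'=w''$. Obtain zero from $w+w=w$, and obtain $4^{-L}$ by $2L$ halvings. Introduce variables for the numbers $4^{-L}v_i$. In each nontrivial equation of $P$, move the negative terms to the other side and multiply by $4^{-L}$. Evaluate both sides by doublings and additions, and equate them by adding zero to one side.

This takes $O(L)$ variables and equations. Every solution gives a point $v\in P$ and is determined by it. Every $v$ in the convex hull of the vertices gives a solution, since no intermediate value exceeds $4^{-L}2^L2^L=1$.

Let $T=O(L)$ bound the numbers of variables and equations, and let $D=5T+1$. Assign $w_i$ to *cell* $i$. Assign the three variables of the $l$th equation, in order, to the cells $T+l$, $2T+l$ and $3T+2l$. Write down symbols $[0],[1],\dots,[D]$, and insert a symbol $\langle k\rangle$ just after $[k]$ for each occupied cell $k$. Identify the symbols, in this order, with $0,1,\dots,R$. Let $E$ consist of the following triples.

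- $([k],[1],[k+1])$ for $1\le k<D$. These say that $z_{[k]}=k/D$. The condition $y\ge0$ then says that $z_{\langle k\rangle}=(k+\omega_k)/D$ with $\omega_k\in[0,1]$.
- $(\langle i\rangle,[k-i],\langle k\rangle)$ whenever a cell $k>T$ holds $w_i$. This says that $\omega_k=\omega_i$.
- $(\langle T+l\rangle,\langle2T+l\rangle,\langle3T+2l\rangle)$ for each equation $l$. This states that equation.
- $(\langle1\rangle,[1],[3])$. This says that $\omega_1=1$.

Thus $Y(E)$ corresponds bijectively to the solutions $w$, with $y_{\langle i\rangle}=w_i/D$. Take $\lambda=4^{-L}/D$. ■

The tents of two conflicting jobs can cross three times. The next lemma turns the three crossings into the three terms of an equation.

**Lemma 4.3** *Suppose that $A$ and $B$ conflict. There are blocks of the following two kinds, each with $O(1)$ jobs, all with pair $A$ or $B$.*

*(i) For a triple $(a,b,c)$, an* adder *that accepts $y$ if and only if $z_a+z_b=z_c$. The slope of its profile can change only by increases at cuts and by a decrease of $\alpha_A+\beta_A$ at one odd multiple of $\gamma h$ in $(0,\delta)$.*

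*(ii) For an odd multiple $\psi$ of $\gamma h$ in $(0,\delta)$, a* hinge *that accepts every $y$. The slope of its profile changes only by an increase of $\alpha_A+\beta_A$ at $\psi$.*

**Proof :** Put $\sigma=\alpha_A-\alpha_B$, $\rho=\alpha_B+\beta_A$ and $\tau=\beta_B-\beta_A$. These are positive integers. Given $0<t_1<t_2<t_3\le\frac32$, take one job with each pair, with due dates
$$d_A=\frac{\sigma t_1+\rho t_2}{\sigma+\rho},\qquad d_B=\frac{\rho t_2+\tau t_3}{\rho+\tau}.$$
Choose heights with $f_A(t_2)=f_B(t_2)$. The successive slopes of $f_A-f_B$ are $\sigma,-\rho,\tau$, so its zeros are $t_1,t_2,t_3$. On the four intervals they determine, the visible jobs are $B,A,B,A$. Both $\sigma+\rho$ and $\rho+\tau$ are at most $2\Lambda_0$. Therefore, if two consecutive zeros are more than $\frac14$ apart, the due date between them is more than $\delta$ from each.

Raise both tents equally until their envelope $g$ is positive on $[0,\frac32]$. As they are raised further, the two zeros of $g$ move outward at constant speeds. While the slower crosses an interval $[k+\frac14,k+\frac34]$, the faster sweeps a closed interval of length at least $\frac12$. We can thus stop, after a bounded rise, with both zeros at distance at least $\frac14$ from the integers.

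The slots of the block are the $O(1)$ integers between these zeros. Give each slot $k<0$ an owner with pair $B$ and due date $k+\frac12$. Give each slot $k>1$ an owner with pair $A$ and due date $k-\frac12$. Put all their peaks on $g$, which leaves $g$ unchanged. Each of these jobs is visible only in its own slot and in slots farther out. Working inward, each must fill its own slot. In the choices below, no $t_i$ is a point, because phases are even multiples of $\gamma h$. So every point of slots $0$ and $1$ has just one visible job, and we have a block.

For (i), take $(t_1,t_2,t_3)=(\theta_a,\theta_c,1+\theta_b)$. The original $A$ job owns mass $(z_c-z_a)+(1-z_b)$, and the original $B$ job owns the rest of slots $0$ and $1$. This gives the stated equation. We have $d_B\in(\delta,1)$, so $d_B$ causes no change of slope in the profile. The crossings cause increases at cuts. The only decrease is at $d_A=(1+2\sigma a+2\rho c)\gamma h$.

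For (ii), take $(t_1,t_2,t_3)=(\psi,1+\psi,\frac32)$. Each of the two original jobs owns one point of every phase. Here $d_A\in(\delta,1)$ and $d_B\in(1+\delta,\frac32)$. The first two crossings together raise the slope at $\psi$ by $\sigma+\rho=\alpha_A+\beta_A$. ■

**Definition 4.2** An instance *represents* a polytope $P\subset\mathbb R^N$ if restriction to some $N$ variables maps the optimal solutions of Problem 2.1 bijectively onto $\lambda P$, for a rational $\lambda>0$.

**Theorem 4.1** *Fix two conflicting penalty pairs. Every nonempty polytope $P=\{v\ge0:Hv=b\}$ of size $L$ is represented by an instance with $O(L)$ jobs that uses only these pairs. The instance can be constructed in polynomial time.*

**Proof :** Scale the pairs by a common factor to make them integral, and name them $A$ and $B$ as above. Take $R$ and $E$ from Lemma 4.2. For each triple take its adder, together with a hinge that cancels the adder's decrease in slope. Take also a hinge at each of $\theta_1,\dots,\theta_{R-1}$. These blocks jointly accept exactly $Y(E)$, and their total profile satisfies the hypothesis of Lemma 4.1.

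The total profile has integral slopes and breakpoints in $\gamma h\mathbb Z$, so its chord slopes lie in $\gamma\mathbb Z$. Replace each block by $2(\alpha_A+\beta_A)^2\alpha_A\beta_A$ copies. Every $\kappa_j$ is now a multiple of $(\alpha_A+\beta_A)\alpha_A\beta_A$, and $|\kappa_j|=O(L)$.

We apply Lemma 4.1 using pins with pair $A$. Step (i) needs $(\kappa_j-\kappa_{j-1})/(\alpha_A+\beta_A)$ pins at $\phi_j$. These numbers are positive multiples of $\alpha_A\beta_A$, and their sum telescopes to $O(L)$. Hence $\kappa$ is a multiple of $\alpha_A\beta_A$ with $|\kappa|=O(L)$. For step (ii), use $\kappa/\beta_A$ pins at $\phi_1$ if $\kappa\ge0$, and $-\kappa/\alpha_A$ pins at $\phi_R$ otherwise.

Apply Proposition 4.1 with $\Lambda=\Lambda_0$. Since $Y(E)$ is nonempty, the optimal value is $\zeta$. The optimal solutions correspond bijectively to $Y(E)$, and each $y_j$ is the value of a fixed variable. Lemma 4.2 completes the proof. ■

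We now let a single job take part in every conflict. For the next lemma and the two theorems after it, $A=B=(1,1)$, so that $\Lambda_0=2$ and $\delta=\frac1{16}$.

**Lemma 4.4** *Let $k_1\le0<k_2$ be integers and let $q=k_2-k_1$. Put $e_q=-\infty$, and let rational numbers*
$$e_{q-1}<\dots<e_0<\delta,\qquad \tfrac12\le s_1<t_1\le s_2<t_2\le\dots\le s_q<t_q<k_2+1$$
*be given, none of which is a point of a slot. Suppose that*

*(a) each $[s_i,t_i]$ has length more than $\frac14$ and lies in $(k,k+1+\delta)$ for an integer $k$;*

*(b) each of $\theta_1,\dots,\theta_{R-1}$ is the fractional part of some $s_i$ or $t_i$.*

*Let $Y$ be the set of $y$ such that, for $i=1,\dots,q$, the points of the slots $k_1,\dots,k_2$ in $(e_i,e_{i-1})\cup(s_i,t_i)$ have total mass one. Then one can construct, in polynomial time, an instance with the property of Proposition 4.1 for this $Y$. It has one asymmetric job and exactly $q$ conflicts.*

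**Proof :** Put $s_0=\frac14$ and $\mu_q=6$, and define $\mu_{q-1},\dots,\mu_0$ by
$$\mu_i(s_i-e_i)=\mu_{i+1}(s_{i+1}-e_i).$$
Then $\mu_0>\dots>\mu_q$. Since $e_i<\frac18$, we have $\mu_i/\mu_{i+1}\le(s_{i+1}-\frac18)/(s_i-\frac18)$. Multiplying these bounds gives $\mu_0\le48(q+1)$. Define jobs $0,\dots,q$ by the tents
$$f_0(t)=-2t+\min\{\mu_0(t-s_0),\,0\},$$
$$f_i(t)=-2t+\min\{\mu_i(t-s_i),\,(\mu_i-4)(t_i-t)\}\qquad(1\le i\le q).$$
Job $0$ has pair $(\mu_0-2,2)$ and due date $\frac14$. Job $i\ge1$ is symmetric with weight $\mu_i-2$.

For $t\le s_0$ we have $f_i(t)+2t=\mu_i(t-s_i)$ for every $i$. These lines have decreasing slopes, and lines $i$ and $i+1$ cross at $e_i$. So job $i\ge1$ alone is visible on $(e_i,e_{i-1})$. For $t\ge s_0$ we have $f_0(t)+2t=0$, while $f_i(t)+2t$ is positive exactly on $(s_i,t_i)$. So job $i$ alone is visible there as well. At every other point of a slot, job $0$ alone is visible.

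The due date of job $i\ge1$ divides $[s_i,t_i]$ at the fraction $(\mu_i-4)/(2\mu_i-4)\in[\frac14,\frac12)$. It is therefore more than $\delta$ from both ends. By (a), no due date lies in an interval $[k,k+\delta]$. Hence the envelope $g$ is convex on each such interval. Its slope increases by at least $2$ at each of $s_1,t_1,\dots,s_q,t_q$.

Add a common constant to the tents so that the minimum of $g$ on $[k_1,k_2+1]$ is one. Let $W$ be the least integer exceeding both $\mu_0$ and $4\max g$. Extend the range of slots on both sides until $g\le0$ beyond the extreme slots. Give each new slot $k$ a symmetric job with tent $W(\frac12-|t-k|)$. This job alone is visible on $[k,k+\delta]$, and it is not visible in any other slot.

We now have a block. It accepts exactly $Y$, since the equation for job $0$ follows from the others and the total mass $q+1$. Its profile is convex. By (b), its chord slopes satisfy
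$$\kappa_j-\kappa_{j-1}\ge2\gamma+2(1-\gamma)=2.$$

Apply Lemma 4.1 with symmetric pins. Their total weight is $(\kappa_j-\kappa_{j-1})/2$ at an interior phase, $1+\max(\kappa,0)$ at $\phi_1$, and $1+\max(-\kappa,0)$ at $\phi_R$. Each total $w$ is at least one, so it can be divided equally among $\lfloor w\rfloor$ pins with weights in $[1,2)$. Then apply Proposition 4.1 with $\Lambda=W$. All magnitudes and numbers of jobs are polynomial in $q$, and all encoding lengths are polynomial in that of the input.

Only job $0$ is asymmetric. It conflicts with a job of weight $w$ exactly when $2<w<\mu_0-2$, that is, with the jobs $1,\dots,q$. Symmetric jobs never conflict with each other. ■

**Theorem 4.2** *Every nonempty polytope $P=\{v\ge0:Hv=b\}$ is represented by an instance in which all jobs but one are symmetric. The instance can be constructed in polynomial time.*

**Proof :** Take $R_0$ and $E$ from Lemma 4.2, and use $R=2R_0$ phases. Form a list of quintuples as follows. For $p=R,R-1,\dots,1$, first append $(p,b,c,b,p)$ for each $(p,b,c)\in E$, and then append $(p,R-p,R,R-p+1,p-1)$.

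Let the list have length $T$, and write its $l$th member as $(p,b,c,b',p')$. Then $b\le b'$ and $p'<c$. Moreover, $p'$ is the first entry of the next quintuple, or zero if $l=T$. Use Lemma 4.4 with $k_1=-T$, $k_2=T$ and
$$e_{2l-2}=1-l+\theta_p,\qquad (s_{2l-1},t_{2l-1})=(l-\tfrac12,\ l+\theta_b),$$
$$e_{2l-1}=-l+\theta_c,\qquad (s_{2l},t_{2l})=(l+\theta_{b'},\ l+\tfrac12).$$
The required order and condition (a) hold. Condition (b) holds because $b'$ takes every value $1,\dots,R$.

The equations for jobs $2l-1$ and $2l$ are
$$(1-z_c+z_p)+z_b=1,\qquad (z_c-z_{p'})+(1-z_{b'})=1.$$
So $Y$ is defined by the equations of $E$ together with $z_p+z_{R-p}=1$ for all $p$. Its members are the vectors $\frac12(y'_1,\dots,y'_{R_0},y'_{R_0},\dots,y'_1)$ with $y'\in Y(E)$. The result follows from Lemma 4.2. ■

The same lemma shows that the bound $2^r$ of Theorem 3.1 is exact.

**Theorem 4.3** *For every integer $\Delta\ge2$ there is an instance with one asymmetric job and exactly $\lceil\log_2\Delta\rceil$ conflicts for which Problem 2.1 has a unique optimal solution, of denominator $\Delta$. No instance with fewer conflicts has a unique optimal solution of denominator $\Delta$.*

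**Proof :** Let $r=\lceil\log_2\Delta\rceil$. The number $\Delta-1$ has $r$ binary digits $\varepsilon_1=1,\varepsilon_2,\dots,\varepsilon_r$, most significant first. Use Lemma 4.4 with $R=r+1$, $k_1=0$, $k_2=r$ and
$$e_{i-1}=\theta_{R-i},\qquad t_i=i+\theta_{R-i},\qquad s_i=\begin{cases}i-\frac12&\text{if }\varepsilon_i=1,\\ i-1+\theta_r&\text{if }\varepsilon_i=0,\end{cases}$$
for $i=1,\dots,r$. These numbers satisfy its hypotheses. The equation for job $i$ is
$$y_{R-i}+z_{R-i}+(1-\varepsilon_i)y_R=1.$$
With $V_i=y_{R-i}+\dots+y_R$, it becomes
$$V_i-V_0=2(V_{i-1}-V_0)+\varepsilon_iV_0.$$
Hence $V_r-V_0=(\Delta-1)V_0$. Since $V_r=1$, we get $y_R=V_0=1/\Delta$. The recurrence determines the $V_i$ as increasing multiples of $1/\Delta$. So $Y$ consists of one vector, and its denominator is $\Delta$. The last assertion follows from Theorem 3.1. ■

**Example 4.1** For $\Delta=3$ there are two conflicts, and the owners in the three central slots are as follows.

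| Slot | $\phi_1$ | $\phi_2$ | $\phi_3$ |
|---|---|---|---|
| 0 | job 2 | job 1 | job 0 |
| 1 | job 1 | job 1 | job 2 |
| 2 | job 2 | job 0 | job 0 |

Jobs $1$ and $2$ require $y_1+2y_2=1$ and $2y_1+y_3=1$, so $y=(\frac13,\frac13,\frac13)$. Half-integrality therefore fails with two conflicts, and by Theorem 3.1 two is the least number for which it can fail.

We finish with two consequences of Theorem 4.1.

**Corollary 4.4** *Let $\mathcal S$ be a set of penalty pairs, and consider the instances with pairs from $\mathcal S$. If no two pairs of $\mathcal S$ conflict, Problem 2.1 always has an integral optimal solution. Otherwise every nonempty rational polytope is affinely isomorphic to one of its optimal faces, and the largest denominator of a unique optimum with at most $n$ jobs is $2^{\Theta(n)}$.*

**Proof :** Theorems 3.1 and 4.1 give everything except the exponential lower bound. For that, represent the point defined by $v_1=1$ and $v_i=2v_{i+1}$ for $i<N$. This takes $O(N)$ jobs. The unique optimum has two entries in $(0,1]$ with ratio $2^{N-1}$, so its denominator is at least $2^{N-1}$. ■

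**Corollary 4.5** *Fix two conflicting penalty pairs, and consider the instances that use only these pairs. Deciding whether the value of Problem 2.1 is at most a given rational is P-complete under NC reductions. The same question for Problem 1.1 is in NC.*

**Proof :** Linear programming is in P, and deciding whether $\{v\ge0:Hv=b\}$ is nonempty is P-complete [Dobkin et al. (1979); see Greenlaw et al. (1995)]. The construction in Theorem 4.1 applies to any such system. By Lemma 4.2 and Proposition 4.1, the system is feasible if and only if the relaxation has value at most $\zeta$.

The construction is in NC. The equations, triples and blocks are generated in parallel, with their indices found by prefix sums. Each block takes a constant number of rational operations. The chord slopes and $\zeta$ are sums of polynomially many rationals.

For Problem 1.1, convexity of the costs allows jobs with the same pair to be sequenced by due date. An optimal schedule is then a shortest path in an acyclic graph of polynomial size. Its nodes record how many jobs of each pair have been scheduled and the last completion time in $J$. Repeated min-plus squaring computes the length of this path in NC. ■

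## 5 Conclusions

We have determined how the integrality theorem of Verma and Dessouky degrades when the Dominance Condition fails. With at most $r$ conflicts, the denominators that an instance can force are exactly $1,2,\dots,2^r$. No bound holds in terms of the number of distinct penalty pairs or the number of asymmetric jobs, because two pairs, or one such job, already produce every nonempty rational polytope. For two fixed conflicting pairs the relaxation is harder than the problem it relaxes, in the sense of parallel complexity, unless P = NC.

The instances of Theorem 4.2 use penalties of widely different sizes. We do not know whether one asymmetric job still suffices when all penalties lie in $[1,1+\epsilon]$. The best base that can replace $16$ in Theorem 3.1 is also open.
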